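# Maximum Flow With Rising Caps

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a Las Vegas external-memory algorithm for exact maximum flow and minimum-cost flow with polynomially bounded integral data. For $m$ arcs and any block size $B\le m$, it makes $\widetilde O(m/\sqrt B)$ expected I/Os and holds $O(1)$ blocks in memory. We move toward the minimizer of a logarithmic potential by a process in which every variable has its own cap. If the caps start at $R$, then only $\widetilde O(m/R)$ of them ever rise, and all other work amounts to sorting the input $\widetilde O(R)$ times.

## 1 Introduction

Chen et al. [CKL+22] and van den Brand et al. [VDBCK+24] compute flows by decreasing a potential in $m^{1+o(1)}$ small steps, and [Log26] does so with a single capped logarithm. Each step depends on the last and may touch any part of the graph, so on a disk each may cost a block transfer. The cap in [Log26] is set high enough to be harmless. We ask about the opposite choice: if caps start only a factor $R$ above the current scale and are raised on demand, how many must be raised? For the process below, which replaces cut toggling, the answer is $\widetilde O(m/R)$. Raising a cap is its only operation that needs random access.

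In the external-memory model [AV88], one I/O moves a block of $B$ words of $\Theta(\log m)$ bits. Our internal memory holds a sufficiently large constant number of blocks. The notation $\widetilde O$ hides powers of $\log m$.

**Theorem 1.** *Consider a directed graph with $m$ arcs, $n=O(m)$ vertices, and integral capacities, costs and demands of magnitude $m^{O(1)}$. For $1\le B\le m$, a Las Vegas algorithm finds an integral minimum-cost flow, or reports infeasibility, with $\widetilde O(m/\sqrt B)$ expected I/Os. For such data the same bound holds for maximum flow, bipartite matching, and single-source distances in the absence of negative cycles.*

The best earlier bounds we know for general flows are $\widetilde O(m)$, from Wice's near-linear-time algorithm [Wic26], and $\widetilde O(m\sqrt n/B)$, from simulating the parallel interior-point method of Lee and Sidford [LS14] by sorting. Theorem 1 improves polynomially on both when $m^{\Omega(1)}\le B\le n^{1-\Omega(1)}$. Streaming methods such as [VDBSW26] keep at least a word per vertex in memory.

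Even for breadth-first search, the standard directed bound is $\widetilde O(n+m/B)$ [BGVW00], against $\widetilde O(\sqrt{nm/B}+m/B)$ for undirected graphs [MM02]. When $m=O(n)$, Theorem 1 matches the undirected bound up to logarithms. We do not reach the bound $\widetilde O(m/B)$ known for topological sorting [CFRY19], and we prove no lower bound.

The closest work is [Wic26], which already gives the case $B=1$. We take from it the observation that the move to a later central point has small $\ell_1$ norm in the cuts of a static congestion approximator. That paper finds the move by sampling one coordinate at a time. Our solver is deterministic and works in batches. It combines Popov's optimistic step [Pop80, RS13], step sizes that grow with the largest value seen, as in [IHC23], and graded local time steps, as in mesh refinement [BO84]. The new ingredient is Lemma 7, which bounds the total size of the raised caps.

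Section 2 treats transshipment, and Section 3 deduces Theorem 1. Since $B$ is taken, we write $(\nabla y)_e=y_v-y_{v'}$ for an arc $e=(v,v')$. Then $\nabla^\top f$ is the net outflow of $f$.

## 2 Main proof

Fix the problem

$$\mathrm{OPT}=\min\{c^\top f:\nabla^\top f=d,\ f\ge0\}=\max\{d^\top y:c-\nabla y\ge0\}\tag{1}$$

on a graph with $p\ge B$ arcs and integral $c,d$. A *pair* $(f,y)$ satisfies $\nabla^\top f=d$, $f>0$ and $s=c-\nabla y>0$. Its *gap* is $\Gamma=f^\top s=c^\top f-d^\top y$. It is *centered* if $f_es_e\ge\Gamma/(100p)$ for every arc.

We assume that a half-integral centered pair $(f^0,y^0)$ is given, together with a spanning tree of depth at most three in the underlying undirected graph. We also assume that some $P=p^{O(1)}$ bounds $p$, the initial gap, and the magnitudes of the entries of $c$, $d$, $y^0$ and every feasible flow. The goal is a pair of gap less than 1.

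Let $(f,y)$ be a centered pair with $1\le\Gamma\le P$. Put

$$\pi_e=\frac{f_es_e}{\Gamma},\qquad r_e=\frac1{100p\,\pi_e}\le1,\qquad \mu=\frac{\Gamma}{4p},$$

and consider the potential

$$\Phi(y')=-d^\top y'-\mu\sum_e\log(c-\nabla y')_e .$$

For any $f'$ with $\nabla^\top f'=d$ and any $s'=c-\nabla y'$, of arbitrary signs, call $a_e=f'_e/f_e$ and $b_e=s'_e/s_e$ the *ratios* of $(f',y')$. Expanding $(f-f')^\top(s-s')=0$ gives

$$\sum_e\pi_e(a_e+b_e)=1+\frac{f'^\top s'}{\Gamma}.\tag{2}$$

**Lemma 2 (Range and target).** *Every $f_e$ and $s_e$ lies in $[1/(400P^2),4P]$. The potential has a minimizer $y^\star$. If $s^\star$ is its slack and $f^\star_e=\mu/s^\star_e$, then $(f^\star,y^\star)$ is a pair whose ratios satisfy*

$$\sum_e\pi_e(a_e+b_e)=\frac54,\qquad a_e+b_e\ge10r_e .$$

*Proof.* We have $(f^0)^\top s=(c^\top f^0-\mathrm{OPT})+(\mathrm{OPT}-d^\top y)\le2P$ and $f^0\ge1/2$, so $s_e\le4P$. The other range bounds follow from $f_e\le P$ and $f_es_e\ge1/(100P)$.

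Up to a constant, $\Phi(y')=\sum_e(f_es'_e-\mu\log s'_e)$. This tends to infinity when a slack tends to zero or infinity, so a minimizer exists. Stationarity says $\nabla^\top f^\star=d$. The gap of $(f^\star,y^\star)$ is $p\mu=\Gamma/4$, and (2) gives the equality. Finally $a_eb_e=25r_e$, so $a_e+b_e\ge10\sqrt{r_e}\ge10r_e$. □

**Congestion approximator black box.** The following construction is our only use of randomness.

**Definition 3 ($\kappa$-approximator).** *Give an undirected graph positive edge weights $w$, and let $W_K=w(\partial K)$. A family $\mathcal K$ of nonempty proper vertex sets is a $\kappa$-approximator if each vertex lies in at most $\kappa$ of its sets and the following holds. Every $\beta\perp\mathbf 1$ with $|\beta(K)|\le W_K$ for all $K\in\mathcal K$ equals $\nabla^\top x$ for some $x$ with $|x_e|\le\kappa w_e$.*

**Theorem 4 (Agarwal et al. [AKL+24]).** *For a connected graph with $p$ edges and polynomially bounded weight ratio, a randomized PRAM algorithm with $\widetilde O(p)$ work and polylogarithmic depth finds a $\kappa$-approximator with high probability, where $\kappa=\log^{O(1)}p$.*

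The sets are the clusters of their hierarchical decomposition. A PRAM step can be simulated by a constant number of sorts [CGG+95], and sorting $k$ words costs $\widetilde O(1+k/B)$ I/Os. Hence this construction costs $\widetilde O(p/B)$ I/Os.

Apply it with $w=f$, as Lemma 2 permits. For every vertex vector $\phi$, linear programming duality gives

$$\min\Big\{\sum_K|\lambda_K|W_K:\ \phi-\sum_K\lambda_K\mathbf 1_K\in\operatorname{span}\{\mathbf 1\}\Big\}=\max_{\substack{\beta\perp\mathbf 1\\|\beta(K)|\le W_K}}\beta^\top\phi\ \le\ \kappa\sum_ef_e|(\nabla\phi)_e|.\tag{3}$$

**One ideal step.** Let $M_{eK}=f_e(\nabla\mathbf 1_K)_e/W_K$. Each row of $M$ has at most $2\kappa$ nonzero entries, and each column has absolute sum 1. We look for a new dual point of the form

$$y'=y+\frac{\Gamma}{100p}\sum_K\frac{\zeta_K}{W_K}\mathbf 1_K,\qquad\text{so that}\qquad \frac{s'_e}{s_e}=1-r_e(M\zeta)_e.\tag{4}$$

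The properties of the target that we need are linear in $a,b\ge0$ and $\zeta$:

$$\begin{aligned}M^\top a&=M^\top\mathbf 1, &\qquad b_e+r_e(M\zeta)_e&=1,\\ a_e+b_e&\ge10r_e, &\qquad \textstyle\sum_e\pi_e(a_e+b_e)&\le5/4.\end{aligned}\tag{5}$$

**Lemma 5 (Small solution and progress).** *The following statements hold.*

1. *System (5) has a solution of $\ell_1$ norm at most $350\kappa p$.*
2. *Suppose $a,b\ge0$ satisfy the second line of (5) within additive error $1/100$. Suppose also that $\nabla^\top f'=d$ and that the ratios of $(f',y')$ are within $1/100$ of $a,b$ in every coordinate. Then the midpoint of $(f,y)$ and $(f',y')$ is a centered pair of gap at most $2\Gamma/3$.*

*Proof.* For the first claim take the ratios from Lemma 2. They satisfy the second line of (5), and their total is at most $125p$ because $\pi_e\ge1/(100p)$. The first equation holds because $f^\star$ and $f$ have the same net outflow from each $K$. Moreover,

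$$\sum_ef_e|s_e-s^\star_e|\le\Gamma\sum_e\pi_e(1+b_e)\le\frac{9\Gamma}4 .$$

By (3), up to a constant shift $y^\star$ has the form (4) with $\|\zeta\|_1\le225\kappa p$. This gives the second equation.

For the second claim let $a',b'$ be the true ratios. The midpoint has flows $f_e(1+a'_e)/2$ and slacks $s_e(1+b'_e)/2$, all positive. The gap is linear in $(f,y)$, so by (2) the new gap is

$$\frac\Gamma2\sum_e\pi_e(a'_e+b'_e)\le0.64\,\Gamma.$$

Also $(1+a'_e)(1+b'_e)\ge0.98(1+a_e+b_e)\ge9.8r_e$. Thus each new product of flow and slack is at least $f_es_er_e=\Gamma/(100p)$. □

**Rising caps.** We now solve a general system $Cx\le h$, $x\ge0$. Call it *$(N,\Delta)$-sparse*, where $N,\Delta\ge2$, if:

- $C$ has at most $N$ rows and columns in total, and its entries lie in $[-1,1]$;
- every row and column has at most $\Delta$ nonzero entries, and $\|h\|_\infty\le\Delta$;
- there is a solution $x^\star$ with $\|x^\star\|_1\le N$.

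Give each row a multiplier. For $\xi=(x,\lambda)\ge0$ define

$$g=A\xi+q,\qquad A=\begin{pmatrix}0&C^\top\\-C&0\end{pmatrix},\qquad q=\begin{pmatrix}0\\h\end{pmatrix}.$$

For $\omega=(x^\star,\lambda')$ with $\lambda'\ge0$, direct expansion gives

$$g^\top(\xi-\omega)=\lambda^\top(h-Cx^\star)+\lambda'^\top(Cx-h)\ge\lambda'^\top(Cx-h).\tag{6}$$

Coordinates $i,j$ are *neighbors* if $A_{ij}\ne0$. Choose powers of two $R\in[1,N]$ and $\Lambda\in[2\Delta,4\Delta)$, and set

$$\eta=\frac1{256\Lambda^3},\qquad\delta=\eta\Lambda^2=\frac1{256\Lambda}.$$

Coordinate $i$ has a value $\xi_i$, an anchor $z_i$ and a level $\ell_i$, all initially zero. Its *cap* is $U_i=R\Lambda^{\ell_i}$. The procedure $\mathrm{Raise}(i)$ goes through the neighbors $j$ of $i$, calls $\mathrm{Raise}(j)$ whenever $\ell_j<\ell_i$, and finally increments $\ell_i$.

Time runs from 0 to an integer $T$. The *ticks* of level $\ell$ are the multiples of $\eta/(R\Lambda^\ell)$. A coordinate is *due* at a time that is a tick of its level, measured before any raise at that time. Its consecutive due times bound its half-open *intervals*. An interval is *broken* if the coordinate is raised during it, including at its first instant.

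Whenever some coordinates are due, perform the following three operations.

1. *Close.* Each due coordinate that has just finished an unbroken interval sets $z_i\leftarrow[z_i-\eta\bar g_i]_+$, where $\bar g_i$ is the average of $g_i$ over that interval.
2. *Open.* Let $\hat g$ be the present value of $g$. All due coordinates simultaneously set $\xi_i\leftarrow[z_i-\eta\hat g_i]_+$.
3. *Raise.* While some $z_i>U_i/2$, call $\mathrm{Raise}(i)$. These outermost calls are *primary*.

At time $T$ every coordinate is due. Stop after Close and return $\bar x=T^{-1}\int_0^Tx\,dt$.

Between these events the following invariants hold:

$$|\ell_i-\ell_j|\le1\ \text{ for neighbors},\qquad z_i\le U_i/2,\qquad \xi_i\le U_i,\qquad \eta|g_i|\le\delta U_i.\tag{7}$$

Indeed, Raise preserves the first. The first and third give $|g_i|\le\Delta\Lambda U_i+\Delta\le\Lambda^2U_i$, which is the fourth. Consequently Close and Open leave $z_i,\xi_i\le(1/2+2\delta)U_i\le U_i$, and one raise of $i$ restores $z_i\le U_i/2$.

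The *size* of a raise is the cap just before it. Let $S$ be the total size of the primary raises so far, and let $L$ be the largest level. A primary raise of size $U$ causes at most $\Delta^k$ raises at recursion depth $k$, each of size $U/\Lambda^k$. Therefore

$$\text{all raises have total size at most }2S,\qquad\sum_iU_i\le NR+2\Lambda S.\tag{8}$$

**Lemma 6 (Scalar estimate).** *Let $z,\omega\ge0$ and $\hat g,\bar g$ be real numbers, and put $\xi=[z-\eta\hat g]_+$ and $z^+=[z-\eta\bar g]_+$. Then*

$$\eta\bar g(\xi-\omega)\le\frac{(z-\omega)^2-(z^+-\omega)^2}2-\frac{(\xi-z)^2+(\xi-z^+)^2}2+\eta^2(\bar g-\hat g)^2 .$$

*Proof.* The two projections onto $[0,\infty)$ satisfy

$$\eta\bar g(z^+-\omega)\le(z-z^+)(z^+-\omega),\qquad\eta\hat g(\xi-z^+)\le(z-\xi)(\xi-z^+).$$

Their right sides sum to the first two terms of the claimed bound. The remaining part of the left side is $\eta(\bar g-\hat g)(\xi-z^+)$, and $|\xi-z^+|\le\eta|\bar g-\hat g|$. □

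The next lemma shows that raising a cap releases energy proportional to its size.

**Lemma 7 (Energy).** *For every vector $\omega\ge0$, just after the operations at any time $t$,*

$$\int_0^tg^\top(\xi-\omega)\,dt'\le2(L+1)\|\omega\|_1-\frac S{16}+NR.\tag{9}$$

*For $t=T$ the term $NR$ can be omitted.*

*Proof.* Put

$$E=\sum_i\frac{z_i^2/2-\omega_iz_i}{U_i}.$$

Initially $E=0$, and always $E\ge-\|\omega\|_1$. A raise of $i$ of size $U$ changes $E$ by

$$\Big(1-\frac1\Lambda\Big)\frac{\omega_iz_i-z_i^2/2}{U}\le\omega_i-\frac{3z_i^2}{8U}.$$

Each coordinate is raised at most $L$ times, and a primary raise has $z_i>U/2$. The only other changes to $E$ come from Close. Its total decrease in those operations is therefore at most

$$(L+1)\|\omega\|_1-\frac{3S}{32}.\tag{10}$$

Call an interval *regular* if it is unbroken and has ended by time $t$. For an interval $I$, let $U_I$, $z$ and $\xi$ be the cap, anchor and value of its coordinate just after Open. Let $z^+$ be the anchor after Close if $I$ is regular, and let $z^+=z$ otherwise. Define

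$$D_I=\frac{(\xi-z)^2+(\xi-z^+)^2}{2U_I}.$$

A regular interval has length $\eta/U_I$. By Lemma 6, its contribution to the integral in (9) is at most the decrease of $E$ caused by closing it, plus

$$\frac{\eta^2(\bar g_i-\hat g_i)^2}{U_I}-D_I.\tag{11}$$

We charge the first term of (11) to the jumps of neighboring values. A jump $J$ of $\xi_j$ is the difference of two consecutive values. Compare both with the anchor at the time of the jump, and use that caps never fall. Each square in each $D_I$ is used at most once, so

$$\sum_{\text{jumps}}\frac{J^2}{U_j}\le4\sum_ID_I,$$

where $U_j$ is the cap at the time of the jump. This includes the jumps at time 0, when the old value and the anchor are both zero.

During a regular interval $I$ of $i$, every neighbor has level at most $\ell_i+1$. It therefore jumps at most $\Lambda$ times and has $U_j\le\Lambda U_I$. The difference $|\bar g_i-\hat g_i|$ is at most the sum of $|J|$ over these at most $\Delta\Lambda$ jumps. By Cauchy–Schwarz,

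$$\frac{(\bar g_i-\hat g_i)^2}{U_I}\le\Delta\Lambda^2\sum_{\text{these jumps}}\frac{J^2}{U_j}.$$

Each jump is charged by at most $\Delta$ intervals, and $4\eta^2\Delta^2\Lambda^2\le1$. Hence the sum of (11) over the regular intervals is at most the sum of $D_I$ over the other intervals.

Consider one of these other intervals, and suppose its coordinate $i$ is raised $k\ge0$ times in it. Within the interval, $i$ spends time at most $\eta/U$ at any one cap $U$. Thus (7) gives $\int|g_i|\le(k+1)\delta$ and $D_I\le\delta^2U_I$. Its contribution to the integral, together with $D_I$, is at most

$$(k+2)\,\delta\,(U_I+\omega_i).$$

If $k\ge1$, charge $3\delta(U+\omega_i)$ to each of its raises, where $U\ge U_I$ is the size of that raise. By (8) these charges total at most $3\delta(2S+L\|\omega\|_1)$.

If $k=0$, the interval is unfinished. There is at most one such interval per coordinate, and there are none when $t=T$. By (8) they total at most $2\delta(NR+2\Lambda S+\|\omega\|_1)$.

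Add both totals to (10). Since $6\delta+4\delta\Lambda\le1/32$, the result is at most the right side of (9). □

**Lemma 8 (Few raises).** *On an $(N,\Delta)$-sparse system, the levels never exceed some $L_0=O(\log N)$, and*

$$S\le S_0:=32(L_0+1)N.$$

*There are at most $2S_0/R$ raises, and at most $2S_0/(R\Lambda^{\ell-1})$ coordinates ever reach a level $\ell\ge1$. If $T\ge4(L_0+1)/\varepsilon$, then $C\bar x\le h+\varepsilon\mathbf 1$.*

*Proof.* Take $\omega=(x^\star,0)$. By (6) the integral in (9) is nonnegative, so $S\le32(L+1)N+16NR$ at every event. If $L\ge1$, then (8) gives $R\Lambda^{L-1}\le2S$. Hence $4^{L-1}\le64(L+1)N+32N$, and $L=O(\log N)$.

In particular the process reaches time $T$ after finitely many events. There the sharper form of (9) gives $S\le S_0$. Both counts now follow from (8).

Finally take $\omega=(x^\star,N\mathbf 1_j)$ for a row $j$. Then (6) and (9) give $NT(C\bar x-h)_j\le4(L_0+1)N$. □

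**Implementation.** Suppose $\Delta$ and $1/\varepsilon$ are polylogarithmic in $N$. Then $\Lambda$, $1/\eta$ and $T$ can be taken polylogarithmic as well.

The record of coordinate $i$ has $O(\Delta)$ words. It holds row $i$ of $(A,q)$, the numbers $z_i$ and $\xi_i$, a flag for a broken interval, the time of its last Open, and the integrals of $\xi_i$ and $g_i$ up to that time. The record thus determines $\int_0^t\xi_i$ at the current time $t$. Since

$$\int_0^tg=A\int_0^t\xi+tq,$$

Close and Open for $i$ need only the records of $i$ and its neighbors.

Keep one table of records per level, and a directory giving each coordinate's level and position. A raise inspects the neighbors in the directory, marks one record dead, and appends a copy to the next table. This takes $O(\Delta)$ I/Os. By Lemma 8, all raises together cost $\widetilde O(N/R)$.

Allocate $N$ records to table 0 and $\lfloor2S_0/(R\Lambda^{\ell-1})\rfloor$ records to table $\ell\ge1$, omitting levels for which this is zero. The *rank* of a time is the least level of which it is a tick. At a time of rank $k$, the due coordinates are those of level at least $k$. By (7) their neighbors have level at least $k-1$.

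We therefore copy the tables of level at least $k-1$. A constant number of sorts delivers to each due coordinate the data of its neighbors and restores the original order. One further scan updates the records and lists the candidates for primary raises.

There are $\widetilde O(R\Lambda^k)$ times of rank $k$. For $k\le1$ the tables involved have $\widetilde O(N)$ words. For $k\ge2$ they have $\widetilde O(N/(R\Lambda^k))$ words. The total volume sorted is consequently

$$\widetilde O(NR)+\sum_{k=2}^{L_0}\widetilde O(N)=\widetilde O(NR).\tag{12}$$

Small sorts must not cost one I/O each. Keep in internal memory the longest run of highest tables whose allocations total at most $B$ words. A time involving only these tables needs no I/O apart from raises. At any other time the allocation involved exceeds $B$ words, and this absorbs the additive term in the sorting bound. Thus (12) costs $\widetilde O(NR/B)$ I/Os.

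To keep the numbers short, round $\bar g_i$ and $\hat g_i$ toward zero to multiples of $2^{-\nu}$. Anchors and values then stay on a fixed dyadic grid, and (7) is unaffected. By induction over the events, the first bound on $S$ in the proof of Lemma 8 keeps all caps and the number of intervals polynomial in $N$. Rounding therefore adds $N^{O(1)}2^{-\nu}$ to the right side of (9). This is at most 1 for a suitable $\nu=O(\log N)$, and it affects only the constants in Lemma 8.

Taking $R$ within a factor two of $\sqrt B$ proves the following.

**Theorem 9 (Sparse inequalities).** *Consider an $(N,\Delta)$-sparse system with dyadic entries of $O(\log N)$ bits. If $\Delta,1/\varepsilon\le\log^{O(1)}N$ and $B\le N$, then a deterministic algorithm finds $x\ge0$ with $Cx\le h+\varepsilon\mathbf 1$ in $\widetilde O(N/\sqrt B)$ I/Os.*

**Long rows and columns.** System (5) is not yet sparse. Its long rows contain signed averages $\sum_e\pm\gamma_ex_e$, where $\gamma_e>0$, $\sum_e\gamma_e=1$, and $x$ is $a$ or $b$. Its long columns belong to the variables $\zeta_K$, which enter the equation of arc $e$ through $\gamma_e\zeta_K$ with $\gamma_e=|M_{eK}|$.

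In either case, place the relevant arcs at the leaves of a balanced binary tree, and let $\gamma_\alpha$ be the total weight below a node $\alpha$.

For an average, let $\theta_e$ denote $\pm x_e$ at a leaf. At each internal node introduce a variable with

$$\theta_\alpha=\sum_{\alpha'\text{ child of }\alpha}\frac{\gamma_{\alpha'}}{\gamma_\alpha}\,\theta_{\alpha'},$$

and use the root in place of the average. In an exact solution, the variables at any one depth have $\ell_1$ norm at most the sum of $|x_e|$ over the leaves.

For a column, let $\theta$ denote $\zeta_K$ at the root. For each child $\alpha'$ of a node $\alpha$ introduce a variable with

$$\theta_{\alpha'}=\frac{\gamma_{\alpha'}}{\gamma_\alpha}\,\theta_\alpha,$$

and use leaf $e$ in place of $\gamma_e\zeta_K$. Here each depth has $\ell_1$ norm at most $|\zeta_K|$.

In both kinds of tree, errors of $\varepsilon'$ in the new equations change the represented quantity by at most $\varepsilon'\lceil\log_2p\rceil$.

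Write each equation as two inequalities, and each signed variable as a difference of nonnegative ones. An arc is a leaf of $O(\kappa)$ trees, so Lemma 5 shows that the resulting system is $(\widetilde O(p),O(\kappa))$-sparse. It can be built with polylogarithmically many sorts. An error $\varepsilon'$ in it gives an error $O(\varepsilon'\kappa\log p)$ in (5).

Round its coefficients to $O(\log P)$ bits and relax its right sides by an inverse polynomial. This preserves the small solution and adds negligible error, since the output has polynomial norm. Theorem 9 therefore solves (5) to any inverse-polylogarithmic accuracy in $\widetilde O(p/\sqrt B)$ I/Os.

**Theorem 10 (Transshipment).** *Under the assumptions following (1), a Las Vegas algorithm finds a pair of gap less than 1, with dyadic entries of $O(\log P)$ bits, in $\widetilde O(p/\sqrt B)$ expected I/Os.*

*Proof.* We describe one phase, starting from a centered pair with $\Gamma\ge1$. Build the approximator, solve (5) to accuracy $\varepsilon=1/(500\kappa)$, and define $y'$ by (4). Its slack ratios are within $\varepsilon$ of $b$.

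The flow with entries $f_ea_e$ leaves an unmet demand $\beta\perp\mathbf 1$ with $|\beta(K)|\le\rho W_K$, where $\rho=\varepsilon$. By Definition 3, the system

$$(M^\top x)_K=\frac{\beta(K)}{\kappa\rho W_K},\qquad-1\le x_e\le1$$

has a solution, necessarily of $\ell_1$ norm at most $p$. Solve it to accuracy $1/(2\kappa)$ using the averaging trees and Theorem 9, and add $\kappa\rho f_ex_e$ to the flow on each arc. This changes each flow ratio by at most $2\kappa\rho$, and the new unmet demand satisfies the same bound with $\rho/2$.

Repeat $O(\log P)$ times. The ratios change by at most $4\kappa\varepsilon=1/125$ in total. By Definition 3, the unmet demand at every vertex is now below any prescribed inverse polynomial.

Round $y'$ and the nontree flows to a fixed, sufficiently fine dyadic grid. Recompute the tree flows exactly from $d$, which takes $O(1)$ sorts because the tree has bounded depth. By the range in Lemma 2, the resulting $(f',y')$ has ratios within $1/100$ of $a,b$. Lemma 5 shows that the midpoint is a centered pair of gap at most $2\Gamma/3$.

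Check these properties of the midpoint by sorting. If the check fails, or the phase exceeds its space or I/O allowance, repeat the phase with a new approximator. This happens only when the algorithm of Theorem 4 fails. After $O(\log P)$ successful phases the gap is below 1. Each midpoint adds at most one fractional bit. □

## 3 Cleanup

Let the input have capacities $u$, costs $c$ and prescribed net outflows $d$, all of magnitude at most $W\ge1$. Reject it if $\mathbf 1^\top d\ne0$, and delete arcs of capacity zero. We use the standard half-capacity initialization, as in [Wic26].

Put $\sigma=2d-\nabla^\top u$. Add a root $o$ with $d_o=0$. For each vertex $v$ add arcs $(v,o)$ and $(o,v)$ of cost $nW$, with capacities $1+[\sigma_v]_+$ and $1+[-\sigma_v]_+$ respectively. The flow $u/2$ is now feasible.

The input is feasible exactly when the optima avoid the root. Indeed, compare a flow that uses the root with a feasible flow that does not. Their difference contains a simple residual cycle through $o$ of cost at most $(n-1)W-2nW<0$.

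Next replace each arc $e=(v,v')$ by a vertex $x_e$ and arcs $(v,x_e)$ and $(v',x_e)$, of costs $c_e$ and 0. Set $d_{x_e}=-u_e$ and add $u_e$ to $d_{v'}$. The two arcs carry $f_e$ and $u_e-f_e$, so this is an equivalent instance of (1). It has $p=O(m)$ arcs, and all its feasible flows are polynomially bounded. If $p<B$, solve it in internal memory.

The root arcs provide a spanning tree of depth at most three. Give both arcs at $x_e$ the flow $u_e/2$. Give the old vertices potential zero, and set

$$y^0_{x_e}=\lceil\Theta/u_e\rceil,\qquad\Theta=2\max_eu_e(|c_e|+1).$$

Every product of flow and slack lies in $[\Theta/4,3\Theta/4]$. This pair is centered, so Theorem 10 applies.

We round its output one bit at a time, following Cohen [Coh95]. Suppose $2^jf$ is integral for some $j\ge1$. The arcs on which it is odd have even degree at every vertex. Pair them at each vertex to form closed trails, and identify and orient the trails by pointer doubling in $O(\log p)$ sorts. Send $2^{-j}$ around each trail in a direction that does not increase the cost. The flow stays feasible, and $2^{j-1}f$ becomes integral. After $O(\log P)$ rounds the flow is integral and costs less than $\mathrm{OPT}+1$. Since OPT is an integer, the flow is optimal.

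For the dual, every $\lfloor y+\theta\mathbf 1\rfloor$ with $\theta\in[0,1)$ is feasible, and the average of these vectors is $y$. Sorting the fractional parts of $y$ finds the best one. Its value is an integer exceeding $\mathrm{OPT}-1$, so it too is optimal.

For maximum flow, take zero costs and demands and add an arc from the sink to the source of cost $-1$ and capacity $\sum_eu_e$. Bipartite matching is a special case.

For distances, add an arc of length $2nW$ from the source to every other vertex, give all arcs capacity $n$, and send one unit from the source to each other vertex. Since there is no negative cycle, the flow on a shortest-path tree is optimal. It is positive and below capacity on every tree arc. Complementary slackness makes the potential drop from the source to $v$, in any optimal dual solution, equal to the distance of $v$. This drop exceeds $nW$ exactly when $v$ was unreachable in the input. Theorem 1 follows.
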